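# Optimal Confidence Bounds and the Cost of Stopping Rules for Quantum Bernoulli Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For classical Bernoulli trials, a high-confidence bound can be reported at several times at no leading-order cost, and the cost of arbitrary stopping is set by the law of the iterated logarithm. We determine the corresponding limits when the trials are identical copies of $\sqrt{1-\theta}\,|0\rangle+\sqrt{\theta}\,|1\rangle$ that may be stored and measured jointly. The results hold for every known, regular, analytic one-parameter family of finite-dimensional pure states. We measure performance by the distance from the true parameter to the bound that is attained with probability tending to one, in units of the quantum Cramér-Rao standard deviation. For $n$ trials and level $e^{-\alpha}$ with $1\ll\alpha\ll n$, the optimal distance is $(2/\pi)\sqrt{2\alpha}$, where the exact binomial test gives $\sqrt{2\alpha}$. One experiment cannot attain this optimum at two sample sizes in a fixed ratio, although it can attain the optimal $p$-value exponents at both. Under arbitrary stopping at a fixed level, the optimal distance is $\kappa\sqrt{2\log\log n}$, with an explicit $\kappa\approx0.654$ in place of the classical $1$. This is attained at every parameter and can be improved only on a set of measure zero. For qubit trials, the constants are stable under weak depolarizing noise.

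## I. Introduction

Quantum experiments are often run to certify that a parameter exceeds some value, with an error probability far below those customary in statistics. The experimenter would also like to watch the certificate improve and stop when it is good enough. Wills, Knill, Coakley and Zhang [1] asked what this freedom costs, and studied the question for the success probability $\theta$ of $n$ Bernoulli trials. At a small level $e^{-\alpha}$, the exact binomial test puts the confidence bound about $\sqrt{2\alpha}$ standard deviations below $\theta$. A test supermartingale tolerates any stopping rule and loses only a lower-order term in the logarithm of the $p$-value. Its confidence bound, however, lies a growing number of standard deviations away. The best classical constructions attain $\sqrt{2\log\log n}$, in agreement with the law of the iterated logarithm [2–4]. To leading order, this is the cost of a union bound over a geometric grid of sample sizes.

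Ref. [1] takes the bits as given. In the experiments that motivate it, the bits are outcomes of quantum measurements, and the measurement is part of the statistical method. The simplest model supplies a qubit in the state $\sqrt{1-\theta}\,|0\rangle+\sqrt\theta\,|1\rangle$ at each trial. Measuring in the standard basis produces Bernoulli trials and attains the quantum Fisher information [5] for all $0<\theta<1$. One might therefore expect the exact test to remain optimal and the cost of stopping rules to remain the classical one.

We show that both expectations fail, and we find the optimal constants. For $1\ll\alpha\ll n$, a joint measurement matches the exact test's typical bound with $\pi^2/4\approx2.47$ times fewer trials, and no measurement does better. One interim report, held to the same standard, strictly reduces this factor. The union bound does not prevent the loss, because a report disturbs the stored systems. As the reports become dense over a wide range of sample sizes, the factor approaches an explicit constant $c_\infty\approx2.34$. Under arbitrary stopping, the optimal bound typically lies $\sqrt{2\log\log(n)/c_\infty}$ standard deviations below the true value. The same constants apply to all the pure-state families defined in Sect. II.

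The closest earlier results concern a fixed number of copies. Hayashi [6] showed that the quantum Fisher information bounds the tail exponents of strongly consistent estimators. He also showed that the larger Kubo-Mori information can be approached at a single parameter by superefficient estimators. Our gain holds at all parameters simultaneously. It does not conflict with Ref. [6], because our procedures are tuned to the level and may return an uninformative bound with vanishing probability. Ref. [7] studies intervals of fixed width and reports evidence that the Cramér-Rao bound describes them well for identical copies. Ref. [8] bounds the size of confidence regions through binary hypothesis tests. Error exponents for composite quantum hypotheses generally require regularization [9], which makes them hard to evaluate. On the sequential side, there are tests between two states [10], likelihood-ratio tests for a continuous parameter [11], and applications of classical confidence sequences to measurement outcomes [12]. To our knowledge, the constants above and the leading-order cost of an interim report have not been obtained before.

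Our method reduces sequential measurements to ordered families of subharmonic functions. For a single operator, a related connection between exponentially small eigenvalues and plurisubharmonic envelopes is due to Finski [13]. We borrow the training stage from Ref. [1], the approximation by coherent states from quantum local asymptotic normality [14], and a gluing device from the extension theory of plurisubharmonic functions [15]. We solve the resulting free-boundary problems by the hodograph method familiar from Hele-Shaw flow [16].

Sect. II fixes the model. Sect. III states the reduction and the values of the extremal problems. We apply these to $p$-values in Sect. IV and to confidence intervals in Sect. V, and we discuss limitations in Sect. VI. The results of Sect. III are proven in the Appendix.

## II. Basic Concepts

A *family* is a real-analytic curve of unit vectors $\psi_\omega$ in a finite-dimensional Hilbert space, indexed by a compact interval $\mathcal I$. We require it to be regular, meaning that distinct parameters give distinct states and that the quantum Fisher information
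$$J=4\left(\|\psi_\omega'\|^2-|\langle\psi_\omega,\psi'_\omega\rangle|^2\right)$$
is positive. After an analytic change of parameter, we may assume $J=4$. *Quantum Bernoulli trials* are the family
$$\psi_\omega=\cos\omega\,|0\rangle+\sin\omega\,|1\rangle,\qquad\theta=\sin^2\omega,\qquad\mathcal I=[0,\pi/2].$$

Each trial supplies one copy of $\psi_\omega$. A *procedure* adds each copy to a quantum memory and applies an arbitrary quantum instrument, whose outcome joins a classical record. An event determined by the record of the first $N$ trials has probability $\langle\psi_\omega^{\otimes N},T\psi_\omega^{\otimes N}\rangle$ for some operator $0\le T\le\mathbb 1$.

A *schedule* $\mathbf t$ is a list $0<t_1<\dots<t_m$. Look $j$ takes place after $\lfloor t_jn\rfloor$ trials. Lower bounds $L_1,\dots,L_m$ reported at these looks have *level* $a$ if
$$\mathbb P_\omega(L_j>\omega\text{ for some }j)\le a\quad\text{for all }\omega\in\mathcal I.$$
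A level-$a$ *confidence sequence* has the same property with a look after every trial. Such bounds remain valid under any rule for stopping at a look.

The *endpoint deviation* of a bound $L$ reported after $N$ trials is
$$\gamma=2\sqrt N\,(\omega-L).\tag{1}$$
For quantum Bernoulli trials with $0<\theta<1$ and $L\to\omega$, this is asymptotic to $(\theta-\sin^2L)/\sqrt{\theta(1-\theta)/N}$, the true endpoint deviation of Ref. [1].

We write $\alpha=-\log a$ and $h=\sqrt{\alpha/n}$. Unless stated otherwise, the schedule is fixed and limits are taken along an arbitrary sequence with
$$\alpha\to\infty,\qquad\alpha/n\to0.\tag{2}$$
For the finitely many terms of the sequence where an asymptotic estimate does not yet apply, our procedures report the trivial bound $\min\mathcal I$ or the $p$-value $1$.

## III. Quantum Hypothesis Tests

A *test sequence* is a procedure together with events $E_1\supseteq\dots\supseteq E_m$, where $E_j$ is decided by look $j$. One can think of $E_j$ as the event that the first $j$ looks all succeed.

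Although $\omega$ is real, the procedure can be run on the states obtained by continuing $\psi_\omega$ to complex parameters. The probability of $E_j$ is then still at most one and still decreases with $j$. Its logarithm is subharmonic up to a known term. We will see that these are the only constraints at leading order.

A *chain* for $\mathbf t$ is a list of bounded functions $0\ge v_1\ge\dots\ge v_m$ on $\mathbb C$ such that $v_j(0)=0$ and $v_j(z)+t_j|z|^2$ is subharmonic.

**Theorem 1.** *Let $\omega$ be interior to $\mathcal I$. Consider test sequences with $\liminf\mathbb P_\omega(E_m)>0$, and suppose that for each $j$,*
$$\limsup\ \alpha^{-1}\log\mathbb P_{\omega-hx}(E_j)\le-1\quad\text{for almost every }x>x_j.$$
*Then there is a chain with $v_j\le-1$ on $[x_j,\infty)$.*

**Theorem 2.** *Let $(v_j)$ be a chain, let $X_j\subset\mathbb R$ be closed, and let $0<b_j<-\sup_{X_j}v_j$. There are test sequences that also produce an estimate $\hat\omega$ before the first look and have the following properties, uniformly in $\omega\in\mathcal I$. The error $\sqrt n(\hat\omega-\omega)$ is bounded in probability, $\mathbb P_\omega(E_m)\to1$, and eventually*
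$$\mathbb P_\omega\big(E_j\text{ and }(\hat\omega-\omega)/h\in X_j\big)\le e^{-b_j\alpha}\quad\text{for all }j.\tag{3}$$

An endpoint deviation of $\sqrt{2\alpha/c}$ at look $j$ corresponds to $x=(2ct_j)^{-1/2}$. We therefore define $c(\mathbf t)$ as the supremum of the $c>0$ for which some chain satisfies
$$v_j\le-1\quad\text{on }\big[(2ct_j)^{-1/2},\infty\big)\quad\text{for all }j.\tag{4}$$
Multiplying all the $t_j$ by a constant does not change $c(\mathbf t)$. We also define
$$c_\infty=3\pi\int_0^\infty w(1+w^2)\,\beta'(w)\log\frac1{\beta(w)}\,dw,\qquad\beta(w)=\tfrac32\left(w(1+w^2)\operatorname{arccot}w-w^2\right).\tag{5}$$

**Theorem 3.** *The supremum defining $c(\mathbf t)$ is attained. For one look, $c(\mathbf t)=\pi^2/4$. For two or more looks, $c(\mathbf t)<\pi^2/4$. Moreover,*
$$\inf_{\mathbf t}c(\mathbf t)=c_\infty>1.$$

Numerical integration gives $c_\infty\approx2.34$ and $c_\infty^{-1/2}\approx0.654$. No proof depends on these decimal values.

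## IV. Comparison of $p$-Values

Fix an interior $\omega$, and consider the null hypothesis that the parameter is at most $\phi=\omega-\delta$, where $\delta\downarrow0$ and $n\delta^2\to\infty$. For Bernoulli outcomes, the Kullback-Leibler divergence from this null is asymptotic to $2\delta^2$. The exact test thus has $-\log P\sim2n\delta^2$.

**Theorem 4.** *(i) For every schedule and $0<c<\pi^2/4$, there are procedures, depending on $\phi$ and $\delta$, that report $P_j$ at look $j$ such that $\min_jP_j$ is a $p$-value and*
$$\mathbb P_\omega\big(-\log P_j\ge2ct_jn\delta^2\text{ for all }j\big)\to1.$$
*(ii) For $c>\pi^2/4$ and any $p$-values $P$ obtained from $n$ trials, $\mathbb P_\omega(-\log P\ge2cn\delta^2)\to0$.*

*Proof.* For (i), set $\alpha=n\delta^2$, so that $h=\delta$. Choose $0<d<1$ with $\pi^2d^2/4>c$. By Thm. 3 and scaling, there is a chain $V$ for the single look $t_1=1$ with $V\le-\pi^2d^2/2$ on $[d,\infty)$. The functions $v_j=t_jV$ form a chain for $\mathbf t$. Apply Thm. 2 with $X_j=[d,\infty)$ and $b_j>2ct_j$.

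Report $P_j=e^{-2ct_j\alpha}$ if $E_j$ occurs and $\hat\omega\ge\phi+d\delta$, and report $1$ otherwise. Under the null, Eq. 3 eventually bounds the probability of the first case by $e^{-2ct_j\alpha}/m$. Hence $\min_jP_j$ is a $p$-value. At $\omega$, the first case occurs for all $j$ with probability tending to one.

For (ii), suppose the probability stays bounded away from zero along a subsequence. Thm. 1 with $\alpha=2cn\delta^2$ and $E_1=\{P\le e^{-\alpha}\}$ gives Eq. 4 for one look. This contradicts Thm. 3. ∎

As in the classical comparison, finitely many looks cost nothing at leading order when the null is held fixed. A confidence bound behaves differently because the null to be rejected moves as data accumulate.

## V. Comparison of Confidence Intervals

Let $\gamma_j$ be the endpoint deviation at look $j$. For Bernoulli outcomes, the exact test at level $a/m$ gives $\gamma_j\sim\sqrt{2\alpha}$ for every schedule, by Thm. 4 of Ref. [1]. The quantum optimum depends on the schedule.

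**Theorem 5.** *Assume Eq. 2.*

*(i) For $0<c<c(\mathbf t)$, there are level-$a$ bounds with $\mathbb P_\omega(\max_j\gamma_j\le\sqrt{2\alpha/c})\to1$ uniformly in $\omega$.*

*(ii) For $c>c(\mathbf t)$, this probability tends to zero for all level-$a$ bounds and every interior $\omega$.*

*Proof.* For (i), choose $c<c'<c(\mathbf t)$ and put $s^2=c(\mathbf t)/c'$. Replace an optimal chain by $s^2v_j(z/s)$. The result is a chain whose $j$th member is at most $-s^2$ on $X_j=[(2c't_j)^{-1/2},\infty)$. Apply Thm. 2 with $1<b_j<s^2$. Report
$$L_j=\hat\omega-h\,(2c't_j)^{-1/2}$$
if $E_j$ occurs, and the trivial bound otherwise. By Eq. 3, the probability of any incorrect bound is eventually at most $\sum_je^{-b_j\alpha}\le a$. On $E_m$, the ratios $\gamma_j/\sqrt{2\alpha/c'}$ tend to one in probability.

For (ii), let $E_j$ be the event that $\gamma_i\le\sqrt{2\alpha/c}$ for all $i\le j$, with the deviations evaluated at $\omega$. For fixed $x>(2ct_j)^{-1/2}$, this event eventually implies $L_j>\omega-hx$. Its probability at $\omega-hx$ is then at most $e^{-\alpha}$. If $\mathbb P_\omega(E_m)$ did not tend to zero, Thm. 1 along a subsequence would give $c\le c(\mathbf t)$. ∎

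In particular, the optimal deviation for one look is $(2/\pi)\sqrt{2\alpha}$, and it cannot be attained at two looks. We now allow arbitrary stopping and write $\gamma_n$ for the deviation after $n$ trials.

**Theorem 6.** *Fix $0<a<1$.*

*(i) There is a randomized level-$a$ confidence sequence such that, for every $\omega$ and every $0<c<c_\infty$,*
$$\mathbb P_\omega\Big(\gamma_n\le\sqrt{2\log\log(n)/c}\Big)\to1.\tag{6}$$

*(ii) For each $c>c_\infty$ there is $\epsilon>0$ with the following property. For every level-$a$ confidence sequence and almost every $\omega$, the lower limit of the probability in Eq. 6 is at most $1-\epsilon$.*

*Proof.* For (i), we divide time into epochs as in Ref. [4], with random boundaries. For each integer $i\ge1$, fix a schedule running from $1$ to $e^{i+2}$ with successive ratios at most $1+1/i$, and put $c_i=c_\infty\,i/(i+1)$. Let $a_k$ be proportional to $1/(k\log^2(k+1))$, with $\sum_{k\ge1}a_k=a$.

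Thm. 5(i) holds along every sequence satisfying Eq. 2. Hence there is $k_i$ such that, for all $k\ge k_i$ and all base sizes $n\ge e^{k-1}$, it provides level-$a_k$ bounds for the $i$th schedule that attain $c_i$ with probability at least $1-1/i$. Let $i(k)\ge1$ increase to infinity in steps of at most one, so slowly that $k\ge k_{i(k)}$ and $i(k)\le\log k$ for large $k$.

Draw $U$ uniformly from $[0,1]$ and set
$$N_k=\big\lceil\exp\big(i(1)+\dots+i(k-1)+U\,i(k)\big)\big\rceil.$$
On trials $N_k+1,\dots,N_{k+1}$, run a fresh copy of the procedure for $i=i(k)$, with base size $N_k$ and level $a_k$. Always report its latest bound. Use the trivial bound before its first look and in the finitely many initial epochs. The union bound, conditional on $U$, shows that the sequence has level $a$.

For given $n$, the epoch number $k$ takes one of at most two values, and $\log\log n\sim\log k\sim-\log a_k$. Except with probability $O(i^{-1/2})$ over $U$, we have $n\ge e^{\sqrt i}N_k$. In that case the latest look used at least $n(1-e^{-\sqrt i})/(1+1/i)-1$ trials. Eq. 6 follows because $i\to\infty$.

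For (ii), choose $c'$ and a schedule with $c(\mathbf t)<c'<c$ and $t_m=1$. Put $\epsilon=(1-a)/(2m)$. As in Ref. [2], we use the fact that a parameter can be excluded for the first time in only one epoch. Let $f_k(\phi)$ be the probability at $\phi$ that the first $N$ with $L_N>\phi$ lies in $((k-1)!,k!]$, and set $f_k=0$ outside $\mathcal I$. Then $\sum_kf_k\le1$.

Take $n=k!$, $\alpha=\log k$ and $h_k=\sqrt{\alpha/n}$. By Fubini's theorem,
$$\sum_k\int_0^\infty f_k(\omega-h_kx)e^{-x}\,dx<\infty$$
for almost every $\omega$. Fix such an interior $\omega$. The $k$th integral is at most $1/k$ for infinitely many $k$. Restrict to a subsequence of these on which $\sum1/\log k<\infty$. Then $\sum(k/\log k)f_k(\omega-h_kx)$ is finite for almost every $x>0$, so
$$\limsup\ \alpha^{-1}\log f_k(\omega-h_kx)\le-1\quad\text{for almost every }x>0.\tag{7}$$

Put $r_k=k^{1/4}/\sqrt{k!}$, and let $E_0$ be the event that $L_N\le\omega-r_k$ for all $N\le(k-1)!$. It has probability at least $1-a$ at $\omega-r_k$. Since $(k-1)!\,r_k^2\to0$, the joint states of these trials at $\omega$ and at $\omega-r_k$ have overlap tending to one. Thus $\mathbb P_\omega(E_0)\ge1-a-o(1)$.

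With $x_j=(2c't_j)^{-1/2}$, define
$$E_j=E_{j-1}\cap\{L_{\lfloor t_jn\rfloor}\ge\omega-h_kx_j\}.$$
For fixed $x>x_j$ we eventually have $h_kx<r_k$, and then $\mathbb P_{\omega-h_kx}(E_j)\le f_k(\omega-h_kx)$.

Suppose the lower limit in (ii) exceeds $1-\epsilon$. Since $\log\log(t_jn)\sim\alpha$ and $c>c'$, it follows that $\liminf\mathbb P_\omega(E_m)\ge(1-a)/2$. Thm. 1 and Eq. 7 now give $c'\le c(\mathbf t)$, a contradiction. ∎

The optimal functions for one look and for $c_\infty$ can be chosen even, by Thm. 9 below. Taking $X_j$ symmetric in Thm. 2 then gives two-sided intervals with these same constants at both ends. The table collects the leading-order values.

| Quantity | Bernoulli outcomes | Optimal quantum procedure |
|---|---|---|
| $-\log P$ after $N$ trials, finitely many looks | $2N\delta^2$ | $(\pi^2/4)\,2N\delta^2$ |
| Deviation, one look | $\sqrt{2\alpha}$ | $0.637\sqrt{2\alpha}$ |
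| Deviation, supremum over schedules | $\sqrt{2\alpha}$ | $0.654\sqrt{2\alpha}$ |
| Deviation, arbitrary stopping | $\sqrt{2\log\log n}$ | $0.654\sqrt{2\log\log n}$ |

These effects do not require exact purity. They persist under a small amount of noise that does not decrease with $n$.

**Theorem 7.** *For quantum Bernoulli trials, replace each state by $\rho=(1-2q)|\psi_\omega\rangle\langle\psi_\omega|+q\mathbb 1$ with $0\le q<1/2$, and keep the definition in Eq. 1.*

*(i) Parts (ii) of Thms. 4–6 hold for every $q$.*

*(ii) For each schedule and $c$ allowed in Thm. 4(i) or Thm. 5(i), there is $q_0>0$ such that procedures independent of $q$ satisfy that statement for all $q\le q_0$.*

*(iii) For $0<c<c_\infty$ and $\epsilon>0$, there are $q_0>0$ and a confidence sequence that has level $a$ for all $q\le q_0$, and for which the probability in Eq. 6 has lower limit at least $1-\epsilon$.*

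The proof is in App. D.

## VI. Conclusion

When the measurement is optimized along with the analysis, the exact binomial test is no longer the limit for high-confidence bounds. The attainable saving in trials is a factor of $\pi^2/4$. Repeated reporting has a leading-order cost that is absent classically, but this cost is bounded. On the least favorable schedules it amounts to between five and six percent more trials. The remaining saving is enough to lower the iterated-logarithm constant by about a third.

Our results are asymptotic, and they describe deviations in probability. We have not determined almost-sure limits. We assume identical trials and an ideal quantum memory, and we do not give efficient circuits. We also assume a known family, which for the qubit includes a known relative phase. The results therefore concern trusted devices and do not strengthen device-independent tests. The optimal constants at large noise are not determined here.

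## VII. Appendix

### A. Preliminaries

We use standard facts about subharmonic functions from Ref. [17], including the following consequence of the Brelot-Cartan theorem.

**Lemma 8.** *Let $u_1,u_2,\dots$ take values in $[-1,0]$. Suppose that for each disc and each $t'>t$, the function $u_k+t'|z|^2$ is defined and subharmonic on the disc for all large $k$. Let $u$ be the upper semicontinuous regularization of $\limsup u_k$. Then $u+t|z|^2$ is subharmonic. If $\limsup u_k=-1$ almost everywhere on $[x_0,\infty)$, then $u=-1$ on all of $[x_0,\infty)$.*

*Proof.* By the Brelot-Cartan theorem (Ref. [17], Sect. 3.4), $u+t'|z|^2$ is subharmonic and $u=\limsup u_k$ outside a polar set. Let $t'\downarrow t$. Polar sets have zero length. A subset of full measure in a ray is non-thin at every point of the ray (Ref. [17], Sect. 5.4), which gives the last assertion. ∎

We call $u$ the *regularized limit*. Taking regularized limits preserves pointwise inequalities. If $u_k(0)\to0$, then $u(0)=0$.

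We abbreviate "plurisubharmonic" to psh, and we use Hörmander's estimate in the following form. Let $\|\cdot\|$ be a Hermitian norm on $\mathbb C^m$, and let $\Phi$ be continuous with $\Phi-b\|z\|^2$ psh for some $b>0$. For every smooth, compactly supported $f$, there is an entire $F$ with
$$\int|F-f|^2e^{-\Phi}\le\frac2b\int|\bar\partial f|^2e^{-\Phi}.\tag{8}$$
This is Lemma 4.4.1 of Ref. [18] for smooth weights. The continuous case follows by decreasing smooth approximation and weak compactness.

### B. From Tests to Chains

*Proof of Thm. 1.* Continue $\psi$ holomorphically to a neighborhood of $\omega$. Let $p_j(z)$ be the probability of $E_j$ when the trials are in the normalized state $\psi_{\omega-hz}$. With $N=\lfloor t_jn\rfloor$ and a suitable $0\le T\le\mathbb 1$,
$$\log p_j(z)=\log\big\|T^{1/2}\psi_{\omega-hz}^{\otimes N}\big\|^2-N\log\|\psi_{\omega-hz}\|^2.$$
The first term is subharmonic or identically $-\infty$. At real parameters, the Laplacian of $\log\|\psi\|^2$ with respect to the parameter equals $J=4$. Consequently
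$$u_j=\max\big(-1,\alpha^{-1}\log p_j\big)$$
satisfies $\Delta u_j\ge-4t_j-o(1)$ on each disc. We also have $0\ge u_1\ge\dots\ge u_m$ and $u_j(0)\to0$. By Lem. 8, the regularized limits form the required chain. ∎

### C. From Chains to Tests

*Proof of Thm. 2.* Choose $b_j'>b_j$ and $0<\lambda<1/2$ such that
$$(1-2\lambda)\sup_{X_j}v_j<-b_j'.\tag{9}$$
Put $b=\max_jb_j'$, $t_0=0$ and $\tau_j=(1-\lambda)(t_j-t_{j-1})$.

*Training.* Apply a fixed informationally complete measurement to each of the first $\lfloor\lambda t_1n/2\rfloor$ copies. Let $\hat\omega$ be a parameter whose outcome distribution is closest to the observed frequencies. By regularity and compactness, the distance between outcome distributions is at least a constant times the distance between parameters. Hoeffding's inequality therefore gives
$$\mathbb P_\omega(|\hat\omega-\omega|\ge s)\le Ce^{-ns^2/C}$$
with $C$ independent of $\omega$. Choose $M$ so that $x=(\hat\omega-\omega)/h$ eventually satisfies $|x|\le M$ except with probability $e^{-b\alpha}$. We may then replace $X_j$ by the compact set $X_j\cap[-M,M]$.

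*A common weight.* Replace $v_j(z)$ by $\sup_{|z'-z|\le2r}v_j(z')$, and convolve with a smooth probability density supported in $|z|\le r$. The result is a chain of Lipschitz functions vanishing on $|z|\le r$. For small $r$, Eq. 9 persists by upper semicontinuity and compactness.

On $\mathbb C^m$, put $\|z\|^2=\sum_i\tau_i|z_i|^2$ and
$$u_j(z)=(1-2\lambda)\,v_j\!\left(\frac{\sum_{i\le j}\tau_iz_i}{\sum_{i\le j}\tau_i}\right),\qquad Y_j=\{z:z_1=\dots=z_j\}.$$
By the Cauchy-Schwarz inequality, $u_j+(1-\lambda)\|z\|^2$ is psh. The ordering of the chain gives $u_{j+1}\le u_j$ on $Y_{j+1}$. A *tube* around $Y_j$ is the set of points within a fixed positive distance of it. We construct a bounded continuous $\Psi\le0$ such that

- $\Psi+(1-\lambda/2)\|z\|^2$ is psh,
- $\Psi=0$ near the origin, and
- $\Psi\le u_j$ on a tube around $Y_j$, for each $j$.

Let $B$ be a ball around the origin on which all the $u_j$ vanish. Let $0\le\chi\le1$ be smooth, compactly supported in $B$, and equal to one near the origin. Fix $\eta>0$ so small that $2m\eta\chi+\|z\|^2/2$ is psh.

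Start with $\Psi_1=u_1$. Suppose $\Psi_j$ is bounded, uniformly continuous, and equal to $u_j-2(j-1)\eta$ on a tube around $Y_j$. Let $\varrho(z)$ be the distance to $Y_{j+1}$. For small $s>0$, we have $\Psi_j\ge u_{j+1}-(2j-1)\eta$ wherever $\varrho\le s$. Define
$$G=\frac\lambda{2m}\left(s^2\log\frac{\varrho^2}{s^2}+s^2-\varrho^2\right)\quad\text{for }\varrho\le s,$$
and $G=0$ elsewhere. Then $G\le0$. The function $G+\lambda\varrho^2/(2m)$ is convex and increasing in $\log\varrho$, so it is psh. Hence $G+\lambda\|z\|^2/(2m)$ is psh. Set
$$\Psi_{j+1}=\begin{cases}\max(\Psi_j+G,\ u_{j+1}-2j\eta)&\text{if }\varrho\le s,\\ \Psi_j&\text{otherwise.}\end{cases}$$
The first entry of the maximum is the larger one near $\varrho=s$. The second is larger on a tube around $Y_{j+1}$, since $G\to-\infty$ there. Thus the induction continues, $\Psi_{j+1}\le\Psi_j$, and $\Psi_{j+1}+(1-\lambda+j\lambda/(2m))\|z\|^2$ is psh.

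On $B$ we have $\Psi_m\ge-2(m-1)\eta$. Define $\Psi=\max(\Psi_m,2m\eta(\chi-1))$ on $B$ and $\Psi=\Psi_m$ elsewhere. Near $\partial B$ the maximum equals $\Psi_m$, so $\Psi$ has the three required properties.

By Eq. 9, there is $\varepsilon>0$ such that $\Psi\le-b_j'$ on $D_j\times\mathbb C^{m-j}$, where
$$D_j=\Big\{z\in\mathbb C^j:\max_{i\le j}|z_i-x|<3\varepsilon\text{ for some }x\in X_j\Big\}.$$

*Nested measurements.* Represent $m$ oscillator modes by the entire functions in $L^2(\mu)$, where $\mu$ is the probability measure with density proportional to $e^{-\alpha\|z\|^2}$. The coherent state with amplitudes $\sqrt{\alpha\tau_i}\,\zeta_i$ is
$$k_\zeta(z)=\exp\Big(\alpha\sum_i\tau_i\zeta_iz_i-\alpha\|\zeta\|^2/2\Big).$$
The measure $|k_\zeta|^2\mu$ is Gaussian with center $\bar\zeta$ and variance $O(1/\alpha)$. We use the same notation for the first $j$ modes.

Let $\Sigma_j$ be the operator on the first $j$ modes with quadratic form $e^{\alpha b_j'}\int_{D_j}|f|^2d\mu$. Extending operators by the identity on later modes, define
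$$T_0=\mathbb 1,\qquad T_j=(\mathbb 1+\Sigma_1+\dots+\Sigma_j)^{-1}.$$
Since $T_j\le T_{j-1}$, the operator $T_j^{1/2}T_{j-1}^{-1/2}$ is a contraction on the first $j$ modes. Use it as the Kraus operator for success at look $j$. The Kraus operator for success at all of the first $j$ looks is then $T_j^{1/2}$.

Suppose $\max_{i\le j}|\zeta_i-x|\le2\varepsilon$ for some $x\in X_j$. The polydisc of radius $\varepsilon$ around $\bar\zeta$ lies in $D_j$. The mean value inequality for $f/k_\zeta$ on this polydisc gives $|\langle k_\zeta,f\rangle|^2\le2\int_{D_j}|f|^2d\mu$ for large $\alpha$. Hence $|k_\zeta\rangle\langle k_\zeta|\le2e^{-\alpha b_j'}T_j^{-1}$, or equivalently
$$\langle k_\zeta,T_jk_\zeta\rangle\le2e^{-\alpha b_j'}.\tag{10}$$

Suppose instead that $\zeta\to0$. Let $\chi_0$ be a smooth cutoff supported in a ball where $\Psi=0$ and equal to one near the origin. Apply Eq. 8 to $f=\chi_0k_\zeta$, with $\Phi=\alpha(\|z\|^2+\Psi)$. This gives an entire $F$ with
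$$\int|F-\chi_0k_\zeta|^2e^{-\alpha\Psi}d\mu=O(1/\alpha).$$
Because $\Psi\le0$, we get $\|F-k_\zeta\|\to0$. On $D_j\times\mathbb C^{m-j}$ we have $\chi_0=0$ and $e^{-\alpha\Psi}\ge e^{\alpha b_j'}$, so $\langle F,\Sigma_jF\rangle\to0$. By the Cauchy-Schwarz inequality,
$$\langle k_\zeta,T_mk_\zeta\rangle\ge\frac{|\langle k_\zeta,F\rangle|^2}{\langle F,T_m^{-1}F\rangle}\to1.\tag{11}$$

*Conversion of trials to modes.* Choose an orthonormal basis with $e_0=\psi_{\hat\omega}$ and with $-e_1$ equal to the component of $\psi'_{\hat\omega}$ orthogonal to $e_0$. Uniformly for $|x|\le M$,
$$\psi_\omega\propto e_0+h\sum_{l\ge1}\xi_le_l,\qquad\xi=(x,0,\dots,0)+O(hx^2).$$
Let $K=\lceil C'\alpha\rceil$, with $C'$ chosen below. Between looks $j-1$ and $j$, collect $N=\lceil n\tau_j\rceil+K$ copies not used for training. This is possible because $K=o(n)$. In the occupation-number basis, their joint state is
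$$(1+h^2|\xi|^2)^{-N/2}\sum_{\mathbf k}\sqrt{(N)_{|\mathbf k|}/\mathbf k!}\ (h\xi)^{\mathbf k}\,|\mathbf k\rangle,$$
where $(N)_k$ is the falling factorial.

Apply the filter that multiplies $|\mathbf k\rangle$ by $\sqrt{(n\tau_j)^{|\mathbf k|}/(N)_{|\mathbf k|}}$ if $|\mathbf k|\le K$, and by zero otherwise. The choice of $N$ makes this a contraction. Its output is the coherent state with amplitudes $\sqrt{\alpha\tau_j}\,\xi$, truncated to $|\mathbf k|\le K$ and multiplied by $\sigma_j>0$, where
$$e^{-(K+1)h^2|\xi|^2}\le\sigma_j^2=(1+h^2|\xi|^2)^{-N}e^{\alpha\tau_j|\xi|^2}\le e^{\alpha\tau_jh^2|\xi|^4/2}.$$
Thus $\sigma_j\le e^{o(\alpha)}$ for bounded $\xi$, and $\sigma_j\to1$ when $\sqrt\alpha\,\xi$ is bounded. For large $C'$, the Poisson tail bound shows that the truncation changes the coherent state by at most $e^{-b\alpha}$ in norm whenever $|\xi|\le M+2\varepsilon$.

Use the mode belonging to $e_1$ as the $j$th oscillator, and ignore the others. Let $E_j$ be the event that the first $j$ filters and the first $j$ measurements all succeed. Conditional on $x\in X_j$, Eq. 10 bounds its probability by $e^{-\alpha b_j'+o(\alpha)}$. Together with the training bound, this proves Eq. 3. Finally, $\sqrt\alpha\,x$ is bounded in probability uniformly in $\omega$, so Eq. 11 gives $\mathbb P_\omega(E_m)\to1$. ∎

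### D. Depolarizing Noise

*Proof of Thm. 7.* Noise is a channel that a procedure for pure states could apply itself. This proves (i).

For the other parts we extend Thm. 2. In the training stage, fit both $\omega$ and $q\in[0,1/4]$. The tail bound for $\hat\omega$ is unchanged apart from its constant.

Before each filter, measure the total spin of all unused copies received since the previous look. As in Ref. [19], this leaves $\ell$ qubits in the normalized restriction of $\rho^{\otimes\ell}$ to the symmetric subspace. The number $\ell$ is at least twice the spin component along the Bloch vector. By the law of large numbers, $\ell\ge N$ with probability tending to one, uniformly for $q\le\lambda/8$. Declare failure if $\ell<N$, and otherwise keep $N$ of these qubits.

Put $\nu=q/(1-q)$. The state of the $\ell$ qubits is proportional to $\sum_k\nu^k|k\rangle\langle k|$, where $k$ counts the qubits in the state $\psi_\omega^\perp$. For $q>0$, a beta integral shows that it is a mixture of normalized product states $(\psi_\omega+\upsilon\psi_\omega^\perp)^{\otimes\ell}$, where $\upsilon\in\mathbb C$ has density proportional to
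$$(1+|\upsilon|^2)^\ell\,(1+|\upsilon|^2/\nu)^{-\ell-2}.$$
For $q=0$, take $\upsilon=0$. The variable $y=(1+|\upsilon|^2)/(1+|\upsilon|^2/\nu)$ has density proportional to $y^\ell$ on $[\nu,1]$. Therefore, if $\nu$ and $s$ are at most $\nu_0\le1/4$,
$$\mathbb P(|\upsilon|^2\ge s)\le\left(\frac{1+s}{1+s/\nu_0}\right)^{\ell+1}\le e^{-\ell s/(4\nu_0)}.$$
For small $\nu_0$, we thus have $|\upsilon|\le\varepsilon h$ except with probability $e^{-b\alpha}$. Also, $\sqrt n\,\upsilon$ is bounded in probability.

Conditional on $\upsilon$, the filter receives copies of a pure state whose coordinate satisfies $h\xi=(\tan hx+\upsilon)/(1-\upsilon\tan hx)$. Outside the exceptional event, $\xi$ is eventually within $2\varepsilon$ of $x$. Moreover, $\sqrt\alpha\,\xi$ is bounded in probability. Eqs. 10 and 11 allow different coordinates in different modes, so Thm. 2 holds uniformly for small $q$.

Part (ii) now follows as before. For (iii), repeat the proof of Thm. 6(i) with $i(k)$ equal to a sufficiently large constant. ∎

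### E. Closed-Form Extremal Functions

Let $\mathcal V$ be the set of bounded $V\le0$ on $\mathbb C$ with $V(0)=0$ and $V+|z|^2$ subharmonic. Call $V$ *monotone* if $V(sz)\le V(z)$ for all $z$ and all $s\ge1$. The scaling $V(z)\mapsto s^2V(z/s)$ preserves both properties.

**Theorem 9.** *Let $d>0$. The largest $c$ for which some $V\in\mathcal V$ satisfies $V\le-2cd^2$ on $[d,\infty)$ is $\pi^2/4$. Among monotone $V$, it is $c_\infty$, and $c_\infty>1$. In both cases an optimal $V$ can be chosen even.*

*Proof.* By scaling, we may choose $d$ freely. The index $k=0$ will refer to the first problem and $k=1$ to the second.

*The domains.* For $\operatorname{Re}w>0$, put $g_k(w)=w(1+w^2)^k$ and
$$Z_k(w)=\frac2\pi\int_0^1\frac{w^2(1-s^2)^k}{w^2+s^2}\,ds=\frac2\pi\big(g_k(w)\operatorname{arccot}w-kw^2\big).$$
Near zero, $Z_k(w)=w+O(w^2)$. At infinity, $d_k-Z_k(w)$ is asymptotic to a positive multiple of $w^{-2}$, where
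$$d_0=\frac2\pi,\qquad d_1=\frac4{3\pi}.$$

The integral shows that $Z_k$ maps the first quadrant into the upper half-plane. As $w$ runs along the positive real axis, $Z_k$ increases from $0$ to $d_k$. As $w$ returns from $i\infty$ to $i$, it continues to increase, reaching $\infty$ for $k=0$ and $2/\pi$ for $k=1$. For $w=is$ with $0<s<1$, we have
$$g_k=i\operatorname{Im}Z_k,\qquad\cot\arg Z_k=\frac2\pi\left(\operatorname{artanh}s+\frac{ks}{1-s^2}\right).\tag{12}$$
The last expression increases strictly from $0$ to $\infty$. Thus the boundary of the quadrant is mapped bijectively onto a Jordan curve in the sphere. By the argument principle applied to $1/(Z_k+i)$, the map is conformal on the quadrant.

After reflection, $Z_k$ maps the right half-plane conformally onto $\Omega_k\setminus S_k$, where $S_k=[d_k,\infty)$ and
$$\Omega_k=\{re^{i\vartheta}:|\vartheta|<\pi/2,\ 0<r<R_k(\vartheta)\}.$$
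Here $R_k$ is continuous and positive, and it tends to zero at $\pm\pi/2$. It is finite except for $R_0(0)=\infty$. We set $R_k=0$ at the other angles.

*The functions.* Define
$$H_0=2g_0(Z_0-d_0)+2d_0\arctan w,\qquad H_1=2g_1(Z_1-d_1)+2d_1w.$$
Differentiation gives $H_k'=4g_kZ_k'$. For $z=x+iy=Z_k(w)$, put
$$W_k(z)=2y^2+\operatorname{Re}H_k(w),$$
and put $W_k=0$ outside $\Omega_k$. In $\Omega_k\setminus S_k$,
$$\partial_xW_k-i\,\partial_yW_k=4(g_k-iy).\tag{13}$$
By Eq. 12, $W_k$ and its gradient vanish on $\partial\Omega_k\setminus S_k$. Hence $\Delta W_k=4\cdot\mathbf 1_{\Omega_k}$ as distributions off $S_k$. Also, $W_k=O(|z|^2)$ at the origin.

The function $W_0$ extends continuously to $S_0$ with value $2$. It is positive in $\Omega_0$, since $\partial_xW_0=4\operatorname{Re}w>0$ off $S_0$. To see that it is bounded, write
$$H_0=2d_0\big((1-w^2)\arctan w+\pi w^2/2-w\big).$$
Near $w=\pm i$, only the imaginary part of $\arctan w$ diverges, and it does so logarithmically. In $\operatorname{Re}H_0$ it is multiplied by $\operatorname{Im}w^2=O(|w\mp i|)$.

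The function $W_1$ is continuous except at $d_1$, vanishes on $(d_1,\infty)$, and is $O(|z-d_1|^{-1/2})$ near $d_1$. Eq. 13 gives
$$(x-d_1)\,\partial_xW_1+y\,\partial_yW_1=2W_1-4d_1\operatorname{Re}w.$$
Thus $W_1/|z-d_1|^2$ decreases along each ray from $d_1$ other than $S_1$, until the ray reaches $\partial\Omega_1$, where $W_1=0$. It follows that $W_1\ge0$. Define
$$\overline W(z)=2\int_0^1W_1(sz)\,\frac{ds}s.$$
By dominated convergence, $\overline W$ is bounded and continuous. It is nondecreasing along rays from the origin, and constant on their parts outside $\Omega_1$. Off $S_1$,
$$\Delta\overline W=8\int_0^1s\,\mathbf 1_{\Omega_1}(sz)\,ds=4\min\big(1,R_1(\arg z)^2/|z|^2\big).\tag{14}$$
On $S_1$, it has the constant value
$$A=2\int_0^{d_1}W_1(x)\frac{dx}x=8\int_0^\infty g_1Z_1'\log\frac{d_1}{Z_1}\,dw=2c_\infty d_1^2.$$
Here we integrated by parts and used $Z_1=d_1\beta$. For real $w>0$ we have $Z_1(w)<w<g_1(w)$. Hence $W_1(x)>2x^2$ on $(0,d_1)$, which gives $c_\infty>1$.

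*Attainment.* Take $V=\max(-W_0,-2)$ in the first problem and $V=\max(-\overline W,-A)$ in the second. In each case, $V+|z|^2$ is subharmonic off $S_k$. On $S_k$, the continuous function $V$ takes its minimum, so the mean value inequality holds there too. Thus $V\in\mathcal V$ attains the claimed value, and the second choice is monotone.

Both choices vanish on the left half-plane. Therefore $V(z)+V(-z)$ also has Laplacian at least $-4$, and it is an even optimizer.

*Optimality.* We first observe that no $V\in\mathcal V$ is bounded above on $\Omega_k\setminus S_k$ by a strictly negative subharmonic function. Otherwise, Hopf's lemma in the $w$ half-plane would give $V(z)\le-C|z|$ for small $z$ with $|\arg z|\le\pi/4$, where $C>0$. The mean of $V$ on $|z|=r$ would then be at most $-Cr/4$. But this mean is at least $V(0)-r^2=-r^2$, which is a contradiction for small $r$.

Suppose $V\in\mathcal V$ satisfies $V\le-2$ on $S_0$. Then $V+W_0$ is bounded and subharmonic in $\Omega_0\setminus S_0$, with upper limit at most zero at every finite boundary point. By the extended maximum principle it is nonpositive. It dominates $V$, so the observation and the strong maximum principle force it to vanish. By upper semicontinuity,
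$$V=-W_0\quad\text{on the closure of }\Omega_0.\tag{15}$$
In particular $V=-2$ on $S_0$, which excludes any $c>1/d_0^2=\pi^2/4$.

Finally, suppose $V\in\mathcal V$ is monotone and $\sup_{S_1}V<-A$. Choose $0<s<1$ so that $u=sV+\overline W$ is still negative on $S_1$. Outside $\Omega_1$, the function $u$ is nonincreasing along rays from the origin. It therefore attains its global maximum on the compact closure of $\Omega_1$.

This maximum is at least $u(0)=0$, so it is not attained on $S_1$. Near any other nonzero point of the closure, Eq. 14 shows that $\Delta u$ is bounded below by a positive constant. Such a point cannot be a local maximum. The origin is therefore the only maximizer in the closure, and $u<0$ in $\Omega_1$. Since $u$ is subharmonic in $\Omega_1\setminus S_1$ and dominates $sV\in\mathcal V$, this contradicts the observation. ∎

### F. Dependence on the Schedule

*Proof of Thm. 3.* In Eq. 4 we may replace $v_j$ by $\max(v_j,-1)$. Lem. 8, applied to chains with $c\uparrow c(\mathbf t)$, shows that the supremum is attained.

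For any chain, $v_j(z/\sqrt{t_j})$ belongs to $\mathcal V$. Thm. 9 therefore gives $c(\mathbf t)\le\pi^2/4$, with equality for one look.

Suppose equality holds with $m\ge2$. Then Eq. 15 applies to each function $2v_j(z/\sqrt{2t_j})$. Thus $v_1<0$ on $\Omega_0/\sqrt{2t_1}$, while $v_2=0$ on $\partial\Omega_0/\sqrt{2t_2}$. Since $t_1<t_2$, the nonzero points of the second set lie in the first. This contradicts $v_2\le v_1$.

Now let $V$ be an optimal monotone function, scaled so that $d=(2c_\infty)^{-1/2}$. The functions $v_j(z)=V(\sqrt{t_j}\,z)$ form a chain for any schedule. Hence $c(\mathbf t)\ge c_\infty$.

Conversely, let $c=\inf_{\mathbf t}c(\mathbf t)$. For an integer $\ell$, take $t_j=e^{2j/\ell}$ with $1\le j\le\ell^2$, and choose a chain with values in $[-1,0]$ satisfying Eq. 4. The average
$$V_\ell(z)=\ell^{-2}\sum_{j=1}^{\ell^2}v_j(e^{-j/\ell}z)$$
belongs to $\mathcal V$ and equals $-1$ on $[(2c)^{-1/2},\infty)$. Shifting the summation index and using $v_{j+i}\le v_j$ gives
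$$V_\ell(e^{i/\ell}z)\le V_\ell(z)+i/\ell^2\qquad(0\le i\le\ell^2).$$

Let $V$ be the regularized limit as $\ell$ runs through the factorials. By Lem. 8, $V\in\mathcal V$ and $V=-1$ on the same ray. The last inequality gives $V(e^sz)\le V(z)$ for rational $s\ge0$. Continuity of dilations in $L^1_{\mathrm{loc}}$ extends this to every real $s\ge0$, for almost every $z$. Both sides are limits of their averages over shrinking discs, so the inequality holds everywhere. Thus $V$ is monotone, and Thm. 9 gives $c\le c_\infty$. ∎
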